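# Twice the Rank: The Sharp Sketch Size for Randomized Low-Rank + Diagonal Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Alt, introduced by Yeon and Anitescu, splits a matrix into a rank-$k$ part and a diagonal by alternating a Gaussian Nyström approximation with a diagonal correction. Once the diagonal is known, any sketch with $s>k$ columns reproduces the low-rank part. We determine how large $s$ must be for the iteration to find that diagonal. For every identifiable low-rank plus diagonal matrix with $k\ge2$, the choice $s\ge 2k+3$ gives almost sure linear convergence from every starting point, with no spectral gap or incoherence condition. For sufficiently incoherent matrices, the iteration converges if and only if $s\ge 2k+1$, at a rate between $k/(s-k)$ and $k/(s-k-1)$. More generally, we give a formula for the threshold that is accurate to $O(\log k/k)$. The formula is largest when all leverage scores are equal, and it is then one plus the harmonic mean of the rank and the dimension. Finally, a scalar shift that costs no matrix–vector products lowers the sufficient sketch size to $k+\sqrt k+4$.

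## 1. Introduction

A low-rank plus diagonal (LRPD) matrix $A=D^*+L^*$ is the covariance matrix of a factor model. A classical way to separate the two terms is to subtract the current diagonal, truncate the spectrum at rank $k$, and refit the diagonal. Yeon and Anitescu [17] call this iteration Alt. For large matrices they propose Stochastic Alt, which replaces each truncation by a Nyström approximation built from $s$ fresh Gaussian matrix–vector products. Their algorithm accepts any $s\ge k+1$, and $D^*$ is a fixed point for all these values. We ask for which $s$ the iteration actually recovers $D^*$.

The deterministic iteration has been studied under several names, including principal axis factoring and HeteroPCA [10, 18]. Local convergence is treated in [4, 17], and guarantees under incoherence appear in [18, 19]. For the randomized iteration, [17] gives experiments and a bound for a single iterate, and notes that this bound does not prove convergence. A different sketching method for LRPD matrices, based on convex optimization, is proposed in [6]. The error of one Gaussian sketch is well understood: the oversampling factor $k/(s-k-1)$ appears in [8, 13], and sharp bounds are proved in [5]. The Nyström bounds in those papers concern positive semidefinite input, whereas the residuals of Stochastic Alt can be indefinite. Indefinite input is considered, for one sketch, in [12]. Sufficient oversampling conditions for a randomized projection method under restricted isometry are given in [2]. We know of no earlier convergence theorem for Stochastic Alt, and of no necessary condition on its sketch size.

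We show that recovery is decided by the sign of one Lyapunov exponent, which depends only on $s$ and the range of $L^*$. When the exponent is negative, the iteration converges almost surely from every starting point, including points at which deterministic Alt is stuck. When it is positive, recovery has probability zero. We then locate the change of sign. The size $2k+3$ always suffices, the exact threshold for incoherent subspaces is $2k+1$, and an explicit formula covers every subspace on which the local rate of Alt is bounded away from one. The cause is an overcorrection: in the incoherent limit, a sketched step multiplies the trace of the error by about $-k/(s-k-1)$. Subtracting the mean of the discarded eigenvalues of the sketched matrix cancels this effect.

Two general ideas are borrowed. Deciding stochastic stability from a linearization goes back to Khasminskii [9], and proving that a Markov chain reaches a set by treating its noise as a control is standard [11]. Our results concern exactly LRPD input. The rates are asymptotic, and we do not bound the time spent before linear convergence sets in.

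Section 2 linearizes the iteration and proves the zero–one law. Section 3 computes the critical sketch size. Section 4 applies the results to the matrix–vector budget of [17] and compares with deterministic Alt. Section 5 analyzes the shifted iteration. The Jacobians are derived in Appendix A.

## 2. Randomized low-rank plus diagonal (LRPD) iteration

This section reduces the behavior of Stochastic Alt to a product of independent random matrices. We write $\operatorname{diag}(X)$ for the vector of diagonal entries of $X$, $\operatorname{Diag}(v)$ for the diagonal matrix with entries $v$, and $\circ$ for the entrywise product.

Throughout, $A=D^*+L^*\in\mathbb R^{n\times n}$, where $D^*\succ0$ is diagonal and $L^*=U\Lambda U^\top\succeq0$ has rank $k\ge2$. The matrix $[U\ V]$ is orthogonal, and $u_i^\top,v_i^\top$ are the rows of $U,V$. Put
$$P=UU^\top,\quad Q=VV^\top,\quad p=\operatorname{diag}P,\quad q=\operatorname{diag}Q,\quad \mu=\max_ip_i,$$
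$$K=Q\circ Q,\qquad M=I-K,\qquad m=s-k-1 .$$
The $p_i$ are the leverage scores and $\mu$ is the coherence. The matrix $M$ is the Jacobian of deterministic Alt at $D^*$, computed in [17]. Since $M=\operatorname{Diag}(p)+P\circ Q=2\operatorname{Diag}(p)-P\circ P$, the Schur product theorem gives
$$K\mathbf 1=q,\qquad M\mathbf 1=p,\qquad \operatorname{Diag}(p)\preceq M\preceq2\operatorname{Diag}(p). \tag{2.1}$$

We always assume that $A$ is **identifiable**, in the following sense:

- every $p_i$ is positive;
- $K\succ0$;
- $\operatorname{rank}(A-D)>k$ for every diagonal $D\ne D^*$.

In particular $q_i^2=K_{ii}\ge1-\|M\|_2>0$, so $\mu<1$.

**Remark 2.1.** Identifiability holds for generic $L^*$ when $n\ge2k+1$. Indeed, suppose that after deleting any row $i$ of $U$, the remaining rows contain two disjoint bases $I_1,I_2$, which is the condition of Anderson and Rubin [1]. The minor of $L^*+\operatorname{Diag}(\delta)$ with rows $\{i\}\cup I_1$ and columns $\{i\}\cup I_2$ is a nonzero multiple of $\delta_i$. This gives the third condition. If $K\delta=0$, then $Q\operatorname{Diag}(\delta)Q=0$, so $L^*+t\operatorname{Diag}(\delta)$ is within $O(t^2)$ of a rank-$k$ matrix. The same minors then force $\delta=0$.

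> **Algorithm 1: Stochastic Alt [17]**
>
> **Input:** $A$, rank $k$, sketch size $s\ge k+1$, and a diagonal $D_0$ in the box $\mathcal B=\{D:0\le D_{ii}\le A_{ii}\}$.
>
> For $t=0,1,2,\dots$:
> 1. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times s}$. Set $R=A-D_t$ and $Y=R\Omega$.
> 2. Compute orthonormal eigenpairs $(\kappa_j,x_j)$ of the core $\Omega^\top Y$, with $\kappa_1\ge\dots\ge\kappa_s$.
> 3. Set $L=\sum_{j\le k,\ \kappa_j>0}Yx_jx_j^\top Y^\top/\kappa_j$.
> 4. Set $(D_{t+1})_{ii}=\max\{A_{ii}-L_{ii},0\}$.

The version in [17] starts at $D_0=0$ and exits early if $\kappa_k\le10^{-12}\kappa_1$. We work in exact arithmetic and omit this exit.

The error is the vector $\delta=\operatorname{diag}(D^*-D)$. To any $\delta\in\mathbb R^n$ we attach
$$E=V^\top\operatorname{Diag}(\delta)V,\qquad \tau=\operatorname{tr}E=q^\top\delta,\qquad e=\|E\|_F=(\delta^\top K\delta)^{1/2},$$
and we use the norm
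$$\|\delta\|=\max\{e,\ |\tau|/\sqrt k\}$$
and its operator norm. Euclidean and spectral norms carry the subscript 2. To a sketch we attach
$$G=U^\top\Omega,\quad W=GG^\top,\quad B=W^{-1}G\Omega^\top V,\quad w=\operatorname{diag}(UW^{-1}U^\top),\quad \omega=\operatorname{tr}W^{-1}.$$
Thus $W$ is a $k\times k$ Wishart matrix with $s$ degrees of freedom, and $B=W^{-1/2}Z$ with $Z$ standard Gaussian and independent of $G$. Each $w_i$ is distributed as $p_i/\chi^2_{m+2}$. A union bound over the diagonal of $W^{-1}$ gives $\mathbb P(\omega>x)\le k^2/x$.

**Proposition 2.2 (Jacobian of a sketched step).** *Define the random matrix $J$ by*
$$J\delta=M\delta+2\operatorname{diag}(UBEV^\top)-\operatorname{diag}(UBEB^\top U^\top), \tag{2.2}$$
*and let $\nu=1+\|\Omega\|_2+\|G^\dagger\|_2$. There are an absolute constant $d$ and a constant $C=C(A,s)$ such that $\|J\|\le C\nu^d$, and such that the error $\delta^+$ after one step satisfies*
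$$\|\delta^+-J\delta\|\le C\nu^d\|\delta\|^2\qquad\text{whenever } C\nu^d\|\delta\|\le1 .$$

The proof is in Appendix A. Given $W$, the vector $J\delta$ is a quadratic polynomial in $Z$. For $a\in\mathbb R^n$ let $\Gamma_a=W^{-1/2}U^\top\operatorname{Diag}(a)UW^{-1/2}$, so that $\operatorname{tr}\Gamma_a=a^\top w$. The linear and quadratic terms in (2.2) are uncorrelated, and therefore
$$\begin{aligned}\mathbb E[a^\top J\delta\mid W]&=a^\top M\delta-\tau\,a^\top w,\\ \operatorname{Var}(a^\top J\delta\mid W)&=4\|W^{-1/2}U^\top\operatorname{Diag}(a)VE\|_F^2+2\|\Gamma_a\|_F^2\,e^2 .\end{aligned} \tag{2.3}$$
For the $i$th coordinate of $J\delta$, the conditional variance is $4w_i\|Ev_i\|_2^2+2w_i^2e^2$.

Let $J_1,J_2,\dots$ be independent copies of $J$, and define
$$\Pi_t=J_t\cdots J_1,\qquad F_t(b)=\mathbb E\log\|\Pi_tb\|,\qquad \gamma=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|\Pi_t\| .$$
By subadditivity the limit exists and equals the infimum over $t$. It depends only on $P$ and $s$. Our lower bounds on $\gamma$ use the following inequality.

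**Theorem 2.3 (Carbery–Wright [3]).** *If $f$ is a nonzero polynomial of degree at most $d$ in independent standard Gaussian variables, then $\mathbb P(|f|\le x\|f\|_{L^2})\le Cd\,x^{1/d}$ for all $x>0$, with $C$ absolute. In particular, $\mathbb E\log|f|\ge\log\|f\|_{L^2}-C_d$.*

**Lemma 2.4 (Growth under the Jacobian).** *Let $\delta\ne0$, and let $\tau^+,e^+$ be attached to $J\delta$. Put $g=\|\Gamma_q\|_F$ and $q_{\min}=\min_iq_i$, and write $\|\cdot\|_Z$ for the $L^2$ norm conditional on $W$. With absolute constants,*
$$\|e^+\|_Z\le C\sqrt{\mu k}\,(1+\omega)\|\delta\|,\qquad \|\tau^++\omega\tau\|_Z\le\mu\omega|\tau|+C\sqrt k\,(1+\omega)e, \tag{2.4}$$
$$\|\tau^+\|_Z\ge\tfrac12\min\{g,g^2\}\,\|\delta\|, \tag{2.5}$$
$$\mathbb P\Big(\Big|\log\frac{\|J\delta\|}{\|\delta\|}\Big|>x\Big)\le(Cs/q_{\min})^C\exp(-cx). \tag{2.6}$$
*Moreover, $\gamma$ is finite, $F_t(b)/t\to\gamma$ uniformly over $\|b\|=1$, and for every $T\ge1$,*
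$$\inf_{\|b\|=1}F_T(b)\le T\gamma\le\sup_{\|b\|=1}F_T(b). \tag{2.7}$$

*Proof.* We have $w_i\le\mu\omega$ and $\sum_iw_i=\omega$. Hence (2.3) gives
$$\mathbb E\big[\|J\delta-M\delta\|_2^2\mid W\big]\le\mu\,(\omega^2\tau^2+4\omega e^2+2\omega^2e^2).$$
Since $K\preceq I$ commutes with $M$, we also have $e^+\le\|M\|_2\,e+\|J\delta-M\delta\|_2$. With $\|M\|_2\le2\mu$, this proves the first bound in (2.4). The second follows from (2.3) with $a=q$, because $|q^\top M\delta|=|p^\top K\delta|\le\sqrt k\,e$ and $|q^\top w-\omega|\le\mu\omega$.

Since $\Gamma_q\succeq0$, we have $q^\top w\ge g$. So (2.3) also gives $\|\tau^+\|_Z\ge ge$ and $\|\tau^+\|_Z\ge g|\tau|-\sqrt k\,e$. Together these imply $\|\delta\|\le(g^{-1}+g^{-2})\|\tau^+\|_Z$, which yields (2.5).

The upper tail in (2.6) follows from (2.4), Markov's inequality and the tail of $\omega$. The lower tail follows from (2.5), Theorem 2.3 and $g\ge q_{\min}/\operatorname{tr}W$. In particular $\gamma$ is finite.

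The uniform convergence is an irreducibility property in the sense of [7], and we prove it directly. Regard $J=J(B)$ as a polynomial in $B$, and fix $b\ne0$. The span of the vectors $J(B)b$ contains their homogeneous parts. The matrix $E$ attached to $b$ is nonzero, so the quadratic parts produce every $\operatorname{diag}(Uxx^\top U^\top)$, and hence $p$. The matrix $E$ attached to $p$ is invertible. So the linear and quadratic parts of $J(B)p$ span all vectors $\operatorname{diag}(UX^\top)$ with $X\in\mathbb R^{n\times k}$. These fill $\mathbb R^n$, since no row of $U$ vanishes.

Therefore $(\det W_1\det W_2)^2\,a^\top J_2J_1b$ is a nonzero polynomial in the first two sketches whenever $a,b\ne0$. By compactness and Theorem 2.3, $\mathbb E\log|a^\top J_2J_1b|\ge-C(A,s)$ for all unit $a,b$. Conditioning on $J_t\cdots J_3$ now gives
$$(t-2)\gamma-C(A,s)\le F_t(b)\le\mathbb E\log\|\Pi_t\|=t\gamma+o(t).$$
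Finally, (2.7) follows by splitting $\Pi_{jT}$ into $j$ independent blocks and letting $j\to\infty$. ∎

The exponent $\gamma$ is a local quantity, but it determines the outcome from every starting point.

**Theorem 2.5 (Gap-free global zero–one law).** *Run Algorithm 1 from any $D_0\in\mathcal B$ with $D_0\ne D^*$.*

1. *If $\gamma<0$, then almost surely $D_t\to D^*$ and $\frac1t\log\|D_t-D^*\|_2\to\gamma$.*
2. *If $\gamma>0$, then almost surely $D_t$ does not converge to $D^*$.*

*Proof.* Write $R\langle\Theta\rangle=R\Theta(\Theta^\top R\Theta)^{-1}\Theta^\top R$. Constants may depend on $A$, $s$ and the block length $T$ chosen below.

*Step 1: every neighborhood of $D^*$ can be reached.* Fix a relatively open neighborhood $\mathcal O$ of $D^*$ in $\mathcal B$. Call $D$ *good* if there are $t\ge0$ and $c>0$ such that $\mathbb P(D_t\in\mathcal O)\ge c$ from all starting points near $D$. We show that every $D\in\mathcal B$ is good.

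Suppose that $\Theta\in\mathbb R^{n\times k}$ satisfies $\Theta^\top R\Theta\succ0$. The sketch $\Omega=[\Theta\ 0]$ produces $L=R\langle\Theta\rangle$, and the update is jointly continuous in $(D,\Omega)$ at this point. Gaussian measure has full support. So if this choice of sketch leads to a good point, then $D$ is good.

(i) Suppose $D\prec D^*$. Take $\Theta=\operatorname{Diag}(\delta)^{-1}U$ and $\Sigma=U^\top\Theta$. Then $R\Theta=U(I+\Lambda\Sigma)$ and $\Theta^\top R\Theta=\Sigma+\Sigma\Lambda\Sigma$, so $R\langle\Theta\rangle=L^*+U\Sigma^{-1}U^\top$. The new error is
$$\delta_i^+=u_i^\top\Sigma^{-1}u_i=\min\Big\{\sum_j\delta_jx_j^2:\ U^\top x=u_i\Big\}.$$
Testing with the coordinate vector $\mathbf e_i$ and with $P\mathbf e_i$ gives $0<\delta_i^+\le\min\{\delta_i,\mu\|\delta\|_\infty\}$. In particular no clipping occurs. Repeating the step leads into $\mathcal O$, so $D$ is good. This applies to $D=0$.

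(ii) Suppose $R=A-D$ is indefinite. Then $\operatorname{rank}R\ge k+1\ge3$. Since $0<p_i<1$, each row of $L^*$ has a nonzero off-diagonal entry, so no row of $R$ vanishes. The null cone of an indefinite quadratic form of rank at least three is not covered by finitely many hyperplanes. Hence some $x$ has $x^\top Rx=0$ and $(Rx)_i\ne0$ for all $i$. After a small perturbation along $Rx$,
$$x^\top Rx>0,\qquad (Rx)_i^2/x^\top Rx>A_{ii}\quad\text{for all }i .$$
Near $(D,[x\ 0])$ the first term of $L$ is continuous, and the other terms are positive semidefinite. The next iterate is therefore $0$ on a neighborhood of this point, and $D$ is good by (i).

(iii) Since $R$ has nonnegative diagonal, the remaining case is $R\succeq0$. Let $\Theta$ consist of its top $k$ eigenvectors. The step does not decrease any entry of $D$, and it raises $\operatorname{tr}D$ by at least $\lambda_{k+1}(R)$. Repeat it. Either the residual becomes indefinite, or the iterates increase to a limit whose residual has rank at most $k$. That limit must be $D^*$. In both cases $D$ is good.

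By compactness of $\mathcal B$, the probability of visiting $\mathcal O$ is bounded below uniformly in the starting point.

*Step 2: $D^*$ is never hit exactly.* Let $D\ne D^*$. Landing on $D^*$ requires $\operatorname{diag}L=\operatorname{diag}L^*$. Suppose this has positive probability.

The sketches whose nonzero core eigenvalues are distinct form a semialgebraic set. This set is dense, as one sees by rescaling $\Omega$ along the core eigenvectors, so it has full measure. A semialgebraic set of positive measure has an interior point. Hence there is an open set of sketches on which exactly $j\ge1$ terms are kept, $\kappa_j>\kappa_{j+1}$, and $\operatorname{diag}L$ is constant.

Write one such sketch as $[\Theta_0\ \Theta_0']X^\top$, where $X$ is the matrix of core eigenvectors and $\Theta_0$ has $j$ columns. For $\Theta$ near $\Theta_0$, the nearby sketch
$$\big[\Theta\quad \Theta_0'-\Theta(\Theta^\top R\Theta)^{-1}\Theta^\top R\Theta_0'\big]X^\top$$
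has a block diagonal core in the basis $X$, and it produces $L=R\langle\Theta\rangle$. Write $\Theta=[\Theta_1\ x]$ and vary only the last column. Then
$$R\langle\Theta\rangle=R\langle\Theta_1\rangle+\frac{R_1xx^\top R_1}{x^\top R_1x},\qquad R_1=R-R\langle\Theta_1\rangle,\qquad \operatorname{rank}R_1\ge2 .$$
So $(R_1x)_i^2=c_i\,x^\top R_1x$ identically in $x$, for constants $c_i$. Comparing the ranks of these quadratic forms gives $c_i=0$ for all $i$. Then $R_1=0$, a contradiction.

*Step 3: comparison with the linear dynamics.* Fix $T$, and run $T$ steps from a small error $\delta\neq0$. We have $\mathbb P(\nu>x)\le C/x$. If all $T$ sketches satisfy $\nu\le\|\delta\|^{-\eta}$, with $\eta=\eta(T)>0$ small, then Proposition 2.2 can be iterated. Hence there is $a\in(0,1)$ such that, outside an event of probability $C\|\delta\|^a$,
$$\|\delta_i-\Pi_i\delta\|\le\|\delta\|^{3/2}\qquad(1\le i\le T). \tag{2.8}$$
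By (2.6), after decreasing $a$ we may also require $\|\Pi_i\delta\|\ge2\|\delta\|^{3/2}$. Then
$$\|\delta_i\|\ge\tfrac12\|\Pi_i\delta\|\qquad(1\le i\le T). \tag{2.9}$$

*Step 4: convergence when $\gamma<0$.* Fix $\gamma'\in(\gamma,0)$. Choose $T$, and then $\theta\in(0,a)$, so that $\mathbb E\|\Pi_T\|^\theta<\exp(\theta T\gamma')$. Since $\mathcal B$ is bounded, (2.8) gives an $r>0$ such that
$$\mathbb E\|\delta_T\|^\theta\le\exp(\theta T\gamma')\,\|\delta\|^\theta\qquad\text{for }\|\delta\|\le r .$$
Thus $\exp(-\theta jT\gamma')\|\delta_{jT}\|^\theta$, stopped when $\|\delta_{jT}\|>r$, is a nonnegative supermartingale, and it is almost surely bounded. If $\|\delta_0\|^\theta\le r^\theta/2$, it is never stopped with probability at least $1/2$. On that event
$$\limsup_{t\to\infty}\tfrac1t\log\|\delta_t\|\le\gamma'. \tag{2.10}$$
Times between multiples of $T$ are covered by Proposition 2.2, since almost surely $\nu_t\le t^2$ for large $t$.

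By Step 1, the event (2.10) has probability at least some $c>0$ from every starting point. It is invariant under time shifts, so Lévy's zero–one law shows that it has probability one. Now let $\gamma'\downarrow\gamma$.

*Step 5: the exact rate, and failure when $\gamma>0$.* Fix $\gamma''<\gamma$. By Lemma 2.4, choose $T$ with $F_T(b)-\log2\ge T\gamma''$ for all unit $b$. On the event $\sum_j\|\delta_{jT}\|^a<\infty$, the conditional Borel–Cantelli lemma shows that (2.9) fails in only finitely many blocks. The error never vanishes, by Step 2. The strong law for martingale differences, with the tails (2.6), therefore gives almost surely
$$\sum_j\|\delta_{jT}\|^a<\infty\quad\Longrightarrow\quad\liminf_{t\to\infty}\tfrac1t\log\|\delta_t\|\ge\gamma''. \tag{2.11}$$
Together with Step 4, this proves part 1.

If $\gamma>0$, take $\gamma''>0$. By (2.6), there is $h>1$ such that $\mathbb E\log\min\{\|\Pi_Tb\|/2,h\}$ is bounded below by a positive constant over unit $b$. Jensen's inequality and (2.9) then give $c,r>0$ with
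$$\mathbb E\min\{\|\delta_T\|,h\|\delta\|\}^a\ge(1+c)\|\delta\|^a\qquad\text{for }\|\delta\|\le r .$$
So the bounded quantity $\min\{\|\delta_{jT}\|,hr\}^a$ increases in conditional mean by at least $c\|\delta_{jT}\|^a$ whenever $\|\delta_{jT}\|\le r$. It follows that the sum of $\|\delta_{jT}\|^a$, from any fixed index until the next exit from this ball, is almost surely finite. If $\delta_t\to0$, the whole sum is therefore finite, and (2.11) gives a contradiction. ∎

## 3. The critical sketch size

It remains to find the sign of $\gamma$. In this section $\delta_t=\Pi_t\delta_0$ denotes the linear dynamics, and $\|\delta\|_H^2=\delta^\top H\delta$ for $H\succ0$. Define
$$S=KM^{-1},\qquad m_*=q^\top(2I-Q\circ Q)^{-1}p=\mathbf 1^\top KM(I+M)^{-1}\mathbf 1,\qquad s_*=k+1+m_* .$$

We use the inverse Wishart moments [14]. For $m\ge3$ and symmetric $\Phi$,
$$\mathbb EW^{-1}=\frac Im,\quad \mathbb E\operatorname{tr}W^{-2}=\frac{k(s-1)}{(m+1)m(m-2)},\quad \operatorname{Var}\operatorname{tr}(\Phi W^{-1})=\frac{2(\operatorname{tr}\Phi)^2+2m\operatorname{tr}\Phi^2}{(m+1)m^2(m-2)}. \tag{3.1}$$
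In particular $\mathbb Ew_i=p_i/m$ and $\mathbb Ew_i^2=p_i^2/(m(m-2))$. By (2.3), the mean Jacobian is
$$\bar J=\mathbb EJ=M-\frac{pq^\top}m . \tag{3.2}$$
Sketching thus adds a negative rank-one term to the Jacobian of Alt. For the noise $\xi=(J-\bar J)\delta$, equations (2.1) and (2.3) give
$$\mathbb E\|\xi\|_{M^{-1}}^2\le\sum_i\frac{\mathbb E\xi_i^2}{p_i}=\alpha e^2+\frac\beta m\tau^2,\qquad \beta=\frac{2k}{m(m-2)},\quad \alpha=\frac4m+\beta . \tag{3.3}$$

**Theorem 3.1 (A sketch size that always suffices).** *If $s\ge2k+3$, then $\gamma<0$. The same holds if $m\ge3$ and $m\ge m_*+2+3k/(m-2)$.*

*Proof.* Let $H=(M+pp^\top/m)^{-1}$, so that $H\preceq M^{-1}$. Since $Sp=q$, we have $I-\bar J=H^{-1}S$. Hence
$$\|\delta\|_H^2-\|\bar J\delta\|_H^2=\delta^\top(2S-SH^{-1}S)\delta=\delta^\top(S+K)\delta-\tau^2/m .$$
Subtracting (3.3) gives
$$\|\delta\|_H^2-\mathbb E\|J\delta\|_H^2\ge\delta^\top\big(S+(1-\alpha)K\big)\delta-\frac{1+\beta}m\,\tau^2. \tag{3.4}$$
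It suffices to show that the right side is positive definite, since $\mathbb E\|\Pi_t\|^2$ then decays geometrically.

Suppose $m\ge k+2$. Then $\beta\le2/(k+2)$ and $\alpha\le2$, so $S+(1-\alpha)K\succeq S-K=KM^{-1}K$. Since $\mathbf 1^\top M\mathbf 1=k$, Cauchy–Schwarz gives
$$\tau^2=(\mathbf 1^\top K\delta)^2\le k\,\delta^\top KM^{-1}K\delta .$$
The claim follows from $k(1+\beta)/m\le k(k+4)/(k+2)^2<1$.

For the second condition, use $K\preceq\frac12(S+K)$ and $q^\top(S+K)^{-1}q=m_*$. The right side of (3.4) is at least
$$\frac1m\Big(m-2-\frac k{m-2}-m_*-\frac{2k}{m-2}\cdot\frac{m_*}m\Big)\,\delta^\top(S+K)\delta .$$
This is positive because $m_*<m$. ∎

The next theorem shows that $2k+3$ is within two of the best universal bound. It concerns the subspaces on which deterministic Alt is fastest, since $\|M\|_2\le2\mu$.

**Theorem 3.2 (Exact threshold for incoherent subspaces).** *Fix $k\ge2$ and $s\ge k+1$. As $\mu\to0$, uniformly in $n$ and in the subspace,*
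$$\gamma\longrightarrow\gamma_0:=\mathbb E\log\operatorname{tr}W^{-1},\qquad\text{and}\qquad \frac k{s-k}<\exp(\gamma_0)<\frac k{s-k-1},$$
*where the upper bound is infinite for $s=k+1$. Consequently there is $\mu_0(k,s)>0$ such that, for $\mu\le\mu_0$ and $D_0\ne D^*$, Algorithm 1 converges to $D^*$ with probability one if $s\ge2k+1$ and with probability zero if $s\le2k$.*

*Proof.* Fix $T$, and take any sequence of instances with $\mu\to0$ and unit vectors $\delta_0$. By (2.6), the variables $\log\|\delta_t\|$ with $t\le T$ are uniformly integrable.

The first bound in (2.4) gives $e_t\to0$ in probability for $t\ge1$. So $\|\delta_t\|=|\tau_t|/\sqrt k$ with probability tending to one. The second bound then gives $\tau_{t+1}+\omega_{t+1}\tau_t\to0$ in probability for $t\ge1$. Hence
$$\log\|\delta_{t+1}\|-\log\|\delta_t\|-\log\omega_{t+1}\to0\qquad(1\le t<T)$$
in probability, and also in $L^1$. It follows that $|F_T(b)-(T-1)\gamma_0|\le C(k,s)+o(1)$ uniformly over unit $b$. Apply (2.7) and let $T\to\infty$ to obtain $\gamma\to\gamma_0$.

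For $m\ge1$, the upper bound on $\gamma_0$ is the strict Jensen inequality with $\mathbb E\omega=k/m$.

For the lower bound, put $j=s-k$. The trace $\omega$ equals $k/2$ times the average trace of the $2\times2$ principal blocks of $W^{-1}$. Each block is distributed as $\widetilde W^{-1}$, where $\widetilde W$ is a $2\times2$ Wishart matrix with $j+2$ degrees of freedom. We have
$$\operatorname{tr}\widetilde W^{-1}=\frac{\operatorname{tr}\widetilde W}{\det\widetilde W},\qquad \operatorname{tr}\widetilde W\sim\chi^2_{2j+4},\qquad \det\widetilde W\sim\chi^2_{j+2}\,\chi^2_{j+1}.$$
Let $\psi$ be the digamma function, so that $\mathbb E\log\chi^2_i=\log2+\psi(i/2)$. Concavity of the logarithm and the duplication formula give
$$\gamma_0\ge\log k+\psi(j+2)-2\psi(j+1)=\log k+\frac1{j+1}-\psi(j+1).$$
Since $\psi(j+1)<\log j+\frac1{2j}\le\log j+\frac1{j+1}$, we obtain $\gamma_0>\log(k/j)$. The last assertion follows from Theorem 2.5. ∎

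Theorem 3.2 keeps the rank fixed. The following result is uniform in the rank and covers, in particular, ranks proportional to $n$. Its hypothesis holds whenever $\mu\le\rho/2$.

**Theorem 3.3 (Threshold for general subspaces).** *For each $\rho\in(0,1)$ there is a constant $C_\rho$ such that, whenever $\|M\|_2\le\rho$,*
$$s\ge s_*+\frac{C_\rho}k\ \Longrightarrow\ \gamma<0,\qquad\qquad k+1\le s\le s_*-\frac{C_\rho\log k}k\ \Longrightarrow\ \gamma>0 .$$

*Proof.* Constants in this proof depend only on $\rho$. We have $\frac{1-\rho}{1+\rho}k\le m_*\le k$ and $q_{\min}^2\ge1-\rho$.

For bounded $k$, a large $C_\rho$ reduces the first claim to Theorem 3.1 and makes the second vacuous. So let $k$ be large. Theorem 3.1 also covers $m\ge m_*+C$, so assume $m\le m_*+C$. In Steps 1–4 we further assume $m\ge m_0$, where $m_0$ is a large constant.

*Step 1: the mean dynamics.* The function
$$\varphi(\lambda)=q^\top(\lambda I+M)^{-1}p=\mathbf 1^\top KM(\lambda I+M)^{-1}\mathbf 1$$
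decreases to zero, with $\varphi(1)=m_*$ and $\varphi(0)\ge2m_*>m$. Let $\lambda>0$ solve $\varphi(\lambda)=m$. For $x\in[0,1]$, the ratio $(\lambda+x)/(1+x)$ lies between $\lambda$ and $(1+\lambda)/2$. Hence so does $\varphi(1)/\varphi(\lambda)$, which means that
$$\lambda-1\ \text{ lies between }\ \frac{m_*}m-1\ \text{ and }\ 2\Big(\frac{m_*}m-1\Big). \tag{3.5}$$
In particular $\lambda\asymp k/m$ and $\lambda\ge1-C/k$.

Put
$$\ell=\lambda(\lambda I+M)^{-1}q=\lambda\sum_{j\ge1}(1+\lambda)^{-j}K^j\mathbf 1 .$$
The entries of $\ell$ lie in $[0,1]$, because $K$ has nonnegative entries and row sums at most one. Moreover,
$$\ell^\top p=\lambda m,\qquad \ell^\top\bar J=-\lambda\ell^\top,\qquad N^2:=\ell^\top S^{-1}\ell=\lambda^2\,\mathbf 1^\top KM(\lambda I+M)^{-2}\mathbf 1\asymp k .$$
The matrix $S\bar J=K-qq^\top/m$ is symmetric, is at most $\rho S$, and has at most one nonpositive eigenvalue. So $\bar J$ is self-adjoint in the $S$ inner product, and its eigenvalues other than $-\lambda$ lie in $(0,\rho]$.

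Write $\|\delta\|_S^2=z^2+y^2$, where $z=\ell^\top\delta/N$ is the coordinate along the exceptional eigenvector and $y$ is the $S$-norm of the remaining component. We claim that
$$c|z|\le\|\delta\|\le\|\delta\|_S. \tag{3.6}$$
The first inequality follows from $\ell^\top\delta=\tau-p^\top(\lambda I+M)^{-1}K\delta$. The second follows from $K\preceq S$ and $q^\top S^{-1}q=p^\top q\le k$.

*Step 2: an upper bound on $\gamma$.* We use (3.3) with $S\preceq M^{-1}$, and we use (2.3) and (3.1) with $0\preceq U^\top\operatorname{Diag}(\ell)U\preceq I$. These give
$$\mathbb E\|\xi\|_S^2\le\frac{C\lambda^2}m\|\delta\|^2,\qquad \frac{\mathbb E(\ell^\top\xi)^2}{N^2}\le\frac Ck\Big(\frac{k^2}{m^3}e^2+\frac{k^2}{m^4}\tau^2\Big)\le\frac{C\lambda^2}{m^2}\|\delta\|^2. \tag{3.7}$$
Let $a_t=\lambda^{-2t}\mathbb Ez_t^2$ and $b_t=\lambda^{-2t}\mathbb Ey_t^2$. For large $k$ we have $\lambda^2\ge\rho$, and so
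$$a_{t+1}\le a_t+\frac C{m^2}(a_t+b_t),\qquad b_{t+1}\le\rho\,b_t+\frac Cm(a_t+b_t). \tag{3.8}$$
For $m\ge m_0$, the quantity $a_t+b_t/m$ grows by a factor of at most $1+2C/m^2$ per step. Therefore
$$\gamma\le\log\lambda+C/m^2. \tag{3.9}$$

*Step 3: a restart inequality.* Let $f_t=\mathbb EF_t(w)$, where $w$ is drawn independently of the $J_i$. By Lemma 2.4, $f_t/t\to\gamma$. We claim that for every $b\ne0$,
$$F_{t+1}(b)\ge\log\|b\|+f_t-C\log k. \tag{3.10}$$

Let $W,w,Z$ belong to the first sketch, and let $\tau,e$ be attached to $b$. The variable $\zeta=\operatorname{tr}W\sim\chi^2_{ks}$ is independent of $W/\zeta$, and $\zeta w$ is a function of $W/\zeta$. Condition on $W/\zeta$ and on $\Pi'=J_{t+1}\cdots J_2$. Choose $a$ with $a^\top w=\|\Pi'w\|$ and $|a^\top x|\le\|\Pi'x\|$ for all $x$. It suffices to show, conditionally, that
$$\mathbb E\log|a^\top J_1b|\ge\log\|b\|+\mathbb E\log(a^\top w)-C\log k .$$

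If $\|b\|=e$, then (2.3) gives $\|a^\top J_1b\|_Z\ge\|\Gamma_a\|_F\,e\ge(a^\top w)\,e/\sqrt k$, and Theorem 2.3 applies.

Otherwise $\|b\|=|\tau|/\sqrt k$. Theorem 2.3 in the variable $Z$ bounds the left side below by $\mathbb E\log|a^\top Mb-\tau a^\top w|-C$. The expression inside the absolute value is $(c_1\zeta-c_2)/\zeta$, where $c_1$ and $c_2=\tau a^\top(\zeta w)$ are fixed by the conditioning. The numerator is a quadratic polynomial in Gaussian variables, and its $L^2$ norm is at least $|c_2|\sqrt{2/(ks+2)}$ for every $c_1$. A second application of Theorem 2.3 proves (3.10).

*Step 4: a lower bound on $\gamma$.* Start the linear dynamics at an independent $\delta_0=w$. Then $\bar z:=\mathbb Ez_0=\lambda/N\asymp\sqrt k/m$. By (3.1),
$$\operatorname{Var}z_0\le\frac{C\bar z^2}{m^2},\qquad \mathbb E\|w\|_S^2\le\frac k{m(m-2)}\le C\bar z^2 .$$
The recursion (3.8) gives $a_t+b_t\le C\bar z^2$ for $t\le m^2$. By (3.7), the martingale $z_t/(-\lambda)^t$ then has variance at most $C(t+1)\bar z^2/m^2$.

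Put $T=\lfloor cm^2\rfloor$ with $c$ small. Let $\sigma$ be the first $t\le T$ with $|z_t|<\lambda^t\bar z/2$, and let $\sigma=T$ if there is none. Doob's inequality gives $\mathbb E\sigma\ge T/2$.

If $\sigma\ge1$, then $\|\delta_{\sigma-1}\|\ge c\lambda^{\sigma-1}\bar z$ by (3.6). By (2.6), the largest one-step drop of $\log\|\delta_t\|$ over $t\le T$ has expectation at most $C\log k$. If $\sigma=0$, we use $\|w\|\ge q_{\min}/\operatorname{tr}W$ instead. Since $|\log\lambda|+|\log\bar z|\le C\log k$, we obtain
$$\mathbb E\log\|\delta_\sigma\|\ge(\mathbb E\sigma+1)\log\lambda-C\log k .$$

For $t>T$, the strong Markov property and (3.10) give
$$f_t-\mathbb Ef_{t-\sigma-1}\ge\mathbb E\log\|\delta_\sigma\|-C\log k .$$
Average this inequality over $T<t\le t_1$ and let $t_1\to\infty$. The left side telescopes, and its average tends to $(\mathbb E\sigma+1)\gamma$. Hence
$$\gamma\ge\log\lambda-\frac{C\log k}{m^2}. \tag{3.11}$$

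*Step 5: the sign of $\gamma$.* If $m>m_*$, then (3.5) gives $\log\lambda\le-(m-m_*)/m$. The first claim follows from (3.9).

If $m_0\le m<m_*$, then $\lambda\ge m_*/m$. By (3.11) it suffices that $m^2\log(m_*/m)>C\log k$. This holds in each of three ranges:

- for $m_0\le m\le\sqrt k$, because $m_0$ is large;
- for $\sqrt k\le m\le m_*/2$, because $k$ is large;
- for $m_*/2\le m\le m_*-C_\rho\log k/k$, because $C_\rho$ is large.

It remains to treat $0\le m<m_0$. The law of an off-diagonal entry of $W^{-1}$ depends only on $m$, and the logarithm of its absolute value is integrable. Since $g\ge q_{\min}\|W^{-1}\|_F$, the arithmetic–geometric mean inequality gives
$$\log g\ge\log k-C+\frac1{k(k-1)}\sum_{i\ne j}\log|(W^{-1})_{ij}| .$$
Thus $\mathbb E\log\min\{g,g^2\}\ge\log k-C$. By (2.5), Theorem 2.3 and (2.7) with $T=1$, we conclude that $\gamma\ge\frac12\log k-C>0$. ∎

**Remark 3.4 (Equal leverage is the worst case).** The function $x(1-x)/(1+x)$ is strictly concave on $[0,1]$. The spectral measure of $M$ at the vector $\mathbf 1/\sqrt n$ has mean $k/n$. Jensen's inequality therefore gives
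$$s_*\le1+\frac{2nk}{n+k},$$
with equality exactly when $M\mathbf 1$ is a multiple of $\mathbf 1$, that is, when all $p_i=k/n$. Incoherence helps the deterministic iteration, but the most incoherent subspaces have the largest $s_*$.

## 4. Applications

The implementation in [17] takes a budget $b>k$ and sets $s=\max\{\lfloor2b/3\rfloor,k+1\}$. By Theorem 3.2, Algorithm 1 with this choice recovers a sufficiently incoherent matrix if and only if
$$b\ge3k+2 .$$
For smaller budgets the residual $A-D_t-L$ does not tend to zero either. If it did, identifiability would force $D_t\to D^*$.

The randomized experiments in [17] use 30 products per iteration with $k=5$ and $k=8$. With $b=30$ we have $s=20\ge2k+3$ in both cases, so Theorems 2.5 and 3.1 prove convergence for every identifiable matrix of these ranks. At $k=10$, the same budget fails on every sufficiently incoherent matrix.

Above the threshold, Stochastic Alt has a guarantee that deterministic Alt lacks. For an example, take two blocks of size $N\ge3$ and
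$$L^*=\mathbf 1\mathbf 1^\top\oplus\tfrac1{2N}\mathbf 1\mathbf 1^\top,\qquad D^*=2I,\qquad k=2 .$$
This matrix is identifiable by Remark 2.1. Choose $D\in\mathcal B$ so that
$$A-D=(\mathbf 1\mathbf 1^\top+\mathbf e_1\mathbf e_1^\top)\oplus\tfrac1{2N}(\mathbf 1\mathbf 1^\top-I).$$
The two nonzero eigenvalues of the first block have sum $N+1$ and product $N-1$, so both exceed $1/2$. The second block has spectral norm below $1/2$. Rank-two truncation therefore leaves a residual with zero diagonal, and deterministic Alt stays at $D\ne D^*$ forever. Started at the same point, Algorithm 1 with $s\ge7$ converges to $D^*$ almost surely.

## 5. Shifted iterations for low-rank plus diagonal

The threshold comes from the term $-\tau w$ in (2.3). The discarded eigenvalues of the core estimate $\tau$, so this term can be cancelled without further products. Correcting leading eigenvalues by the mean of the discarded ones is the noise-reduction idea of Yata and Aoshima [16], and a related spectral shift is used for Nyström approximation in [15]. Here the correction makes the mean Jacobian exactly equal to that of deterministic Alt.

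> **Algorithm 2: Shifted Stochastic Alt**
>
> Run Algorithm 1 with step 3 replaced by
> $$\bar\kappa=\frac1{s-k}\sum_{j>k}\kappa_j,\qquad L=\sum_{j\le k,\ \kappa_j>\max\{0,\bar\kappa\}}\frac{Yx_jx_j^\top Y^\top}{\kappa_j-\bar\kappa}.$$

**Theorem 5.1 (Convergence with little oversampling).** *Let $s\ge k+4$, and put*
$$\alpha'=\frac4m+\frac{2k(m+2)}{(m+1)m(m-2)},\qquad r^2=\max_{x\in\operatorname{spec}M}\big(x^2+\alpha'x(1-x)\big).$$
*If $r<1$, then from every $D_0\in\mathcal B$, Algorithm 2 satisfies $\limsup_t\|D_t-D^*\|_2^{1/t}\le r$ almost surely. The condition $r<1$ holds in each of the following cases:*

1. *$s\ge k+\sqrt k+4$;*
2. *$s\ge k+4$ and $\mu<1/(2k)$.*

*Proof.* Appendix A shows that Proposition 2.2 holds for Algorithm 2 with the Jacobian
$$J'\delta=J\delta+\hat\tau\,w,\qquad \hat\tau=\frac{\operatorname{tr}(Z'EZ'^\top)}{m+1}, \tag{5.1}$$
where $Z'\in\mathbb R^{(m+1)\times(n-k)}$ is standard Gaussian and independent of $(G,Z)$. The variable $\hat\tau$ has mean $\tau$ and variance $2e^2/(m+1)$. By (2.3),
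$$\mathbb E[J'\delta\mid W]=M\delta,\qquad \operatorname{Var}\big((J'\delta)_i\mid W\big)=4w_i\|Ev_i\|_2^2+\frac{2(m+2)}{m+1}\,w_i^2e^2 .$$
Summing as in (3.3) gives
$$\mathbb E\|J'\delta\|_{M^{-1}}^2\le\delta^\top(M+\alpha'K)\delta\le r^2\|\delta\|_{M^{-1}}^2 .$$
So the Lyapunov exponent of $J'$ is at most $\log r$.

Step 1 of the proof of Theorem 2.5 applies unchanged, because $\bar\kappa$ is continuous and vanishes at the sketches $[\Theta\ 0]$ and $[x\ 0]$ used there. Estimate (2.8) and Step 4 need only Proposition 2.2, Step 1 and an upper bound on the exponent. This proves the rate.

For $x\in(0,1)$, the inequality $x^2+\alpha'x(1-x)<1$ is equivalent to $\alpha'<1+1/x$. In case 1,
$$k\le(m-3)^2\le(m-2)^2\,\frac{m+1}{m+2},$$
which gives $\alpha'\le2$. In case 2, the value of $\alpha'$ is largest at $m=3$, so $\alpha'\le\frac43+\frac{5k}6\le1+k$. Every eigenvalue of $M$ satisfies $x\le2\mu<1/k$, and the claim follows. ∎

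## References

[1] T. W. Anderson and H. Rubin, *Statistical inference in factor analysis*, Proc. Third Berkeley Symposium, vol. 5, 1956.

[2] S. Becker, V. Cevher, and A. Kyrillidis, *Randomized low-memory singular value projection*, arXiv:1303.0167, 2013.

[3] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001).

[4] V. Ciccone, A. Ferrante, and M. Zorzi, *An alternating minimization algorithm for factor analysis*, arXiv:1806.04433, 2018.

[5] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.

[6] A. Fernandez, F. Dangel, P. Hennig, and F. Schneider, *Sketching low-rank plus diagonal matrices*, arXiv:2509.23587, 2025.

[7] H. Furstenberg and Y. Kifer, *Random matrix products and measures on projective spaces*, Israel J. Math., 46 (1983).

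[8] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[9] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[10] C. Li and A. Shkolnik, *On minimum trace factor analysis: An old song sung to a new tune*, arXiv:2402.02459, 2024.

[11] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.

[12] Y. Nakatsukasa and T. Park, *Randomized low-rank approximation for symmetric indefinite matrices*, arXiv:2212.01127, 2022.

[13] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Fixed-rank approximation of a positive-semidefinite matrix from streaming data*, NeurIPS, 2017.

[14] D. von Rosen, *Moments for the inverted Wishart distribution*, Scand. J. Statist., 15 (1988).

[15] S. Wang, C. Zhang, H. Qian, and Z. Zhang, *Improving the modified Nyström method using spectral shifting*, KDD, 2014.

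[16] K. Yata and M. Aoshima, *Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations*, J. Multivariate Anal., 105 (2012).

[17] K. Yeon and M. Anitescu, *Beyond low rank: Fast low-rank + diagonal decomposition with a spectral approach*, arXiv:2512.17120, 2025.

[18] A. R. Zhang, T. T. Cai, and Y. Wu, *Heteroskedastic PCA: Algorithm, optimality, and applications*, Ann. Statist., 50 (2022).

[19] Y. Zhou and Y. Chen, *Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA*, arXiv:2303.06198, 2023.

## Appendix A. Derivation of the Jacobians

Let $\Delta=\operatorname{Diag}(\delta)$, so that $R=L^*+\Delta$. We write $O_j$ for a quantity of norm at most $C\nu^d\|\delta\|^j$, where $C=C(A,s)$ and $d$ is absolute. We assume $C\nu^d\|\delta\|\le1$ with $C$ and $d$ large enough.

**Proof of Proposition 2.2.** The core is $G^\top\Lambda G+\Omega^\top\Delta\Omega$. The first term has rank $k$, and its smallest positive eigenvalue is at least $\lambda_k(L^*)\nu^{-2}$. The second term is $O_1$. By Weyl's inequality and the Davis–Kahan theorem, the top $k$ eigenvalues are positive and separated from the others. Their eigenspace has a basis $X=G^\dagger+O_1$, which we normalize so that $GX=I$.

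Put $\Theta=\Omega X$. Then $U^\top\Theta=I$ and $\Theta=U+VB^\top+O_1$. Consequently
$$\begin{aligned}L=R\langle\Theta\rangle&=(U\Lambda+\Delta\Theta)(\Lambda+\Theta^\top\Delta\Theta)^{-1}(U\Lambda+\Delta\Theta)^\top\\&=L^*+\Delta\Theta U^\top+U\Theta^\top\Delta-U\Theta^\top\Delta\Theta U^\top+O_2\\&=L^*+\Delta-(I-U\Theta^\top)\Delta(I-U\Theta^\top)^\top+O_2 .\end{aligned}$$
Since $I-U\Theta^\top=(V-UB)V^\top+O_1$, we obtain
$$L-L^*=\Delta-(V-UB)E(V-UB)^\top+O_2 .$$
Because $D^*\succ0$, the clipping in step 4 is inactive, so $\delta^+=\operatorname{diag}(L-L^*)$. Expanding and using $\operatorname{diag}(VEV^\top)=K\delta$ gives (2.2). The bound on $\|J\|$ follows from $\|B\|_2\le\nu^2$. ∎

**Proof of (5.1).** Let the columns of $X'$ be an orthonormal basis of $\ker G$, and put $Z'=X'^\top\Omega^\top V$. Given $G$, the matrices $Z$ and $Z'$ are orthogonal components of the standard Gaussian matrix $\Omega^\top V$. So $Z'$ is standard Gaussian and independent of $(G,Z)$.

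Since $\Omega X'=VZ'^\top$, first-order perturbation of the cluster of zero eigenvalues gives
$$\sum_{j>k}\kappa_j=\operatorname{tr}(X'^\top\Omega^\top\Delta\Omega X')+O_2=\operatorname{tr}(Z'EZ'^\top)+O_2 .$$
Thus $\bar\kappa=\hat\tau+O_2$. The shift changes $L$ by
$$\bar\kappa\sum_{j\le k}\frac{Yx_jx_j^\top Y^\top}{\kappa_j^2}+O_2 .$$
At $\delta=0$ we have $Y=U\Lambda G$ and $(G^\top\Lambda G)^\dagger=G^\dagger\Lambda^{-1}G^{\dagger\top}$. The sum then equals $UG^{\dagger\top}G^\dagger U^\top=UW^{-1}U^\top$. The change in $L$ is therefore $\hat\tau\,UW^{-1}U^\top+O_2$, and taking diagonals gives (5.1). ∎
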